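# Limits of Complex Droop Stability Guarantees on a Finite-Inertia Grid: Necessary Damping and Chaos

Claude

*Autonomous unpublished manuscript*

**Abstract.** On an infinite bus, a converter with complex droop control is globally stable whenever an explicit margin $c$ is positive, and its transient instability has been characterized as limit cycle oscillation. We study how far these results extend when the bus frequency obeys a swing equation, with a static line and a constant bus voltage magnitude. Let $\beta$ be the impedance angle and $\varphi$ the controller's rotation angle. For $c>0$ and $|2\beta-\varphi|<\pi/2$, we determine, up to an angle-dependent factor, the grid damping needed for global stability at every inertia and power imbalance. It is inversely proportional to the droop gain $\eta$ and, in grid-forming mode, diverges like $c^{-1/2}$. We then prove that every grid-forming converter with $c>0$ and $\varphi\ge2\beta$ has a topological horseshoe for an open set of damping and imbalance values, provided that $\eta^2$ times the inertia is small. The same holds for inductive lines with matched rotation if $c$ lies below an explicit negative threshold. The chaotic sets are not claimed to be attracting.

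**Index Terms.** Center of inertia, chaos, complex droop control, dispatchable virtual oscillator control (dVOC), transient stability.

## I. Introduction

As grid-forming converters take over frequency regulation, the rest of the grid can no longer be regarded as a source of fixed frequency. A converter that supplies much of the regulating power also moves the frequency to which it synchronizes. It is therefore important to know which stability guarantees survive this feedback.

Complex droop control, also called dVOC [2], has particularly strong guarantees. He, Huang, Subotić, Häberle, and Dörfler [1] gave explicit conditions for its global stability on an infinite bus and described its instability as bounded limit cycles. They also simulated a center-of-inertia grid and observed stable operation, but gave no theorem for that case.

Table I lists related work. The passivity extension [3], reviewed in [4], retains the infinite bus. Interaction with machines has been examined through simulations [5] and linear models [6]. Chaos has been proved for coupled swing equations [7] and reported in converter microgrids, see the survey [8]. We know of no previous lower bound on the damping needed by the guarantees of [1], and of no proof of chaos for a converter that satisfies them.

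**Table I. Related studies**

| Ref. | Setting | Result |
|---|---|---|
| [1] | One dVOC converter, infinite bus | Sufficient global conditions, limit cycles |
| [3] | Several dVOC converters, infinite bus | Sufficient global conditions |
| [5] | Converters and machines | Simulation case studies |
| [6] | Heterogeneous linear bus dynamics | Frequency-domain certificates |
| [7] | Coupled classical machines | Chaotic motions |
| Here | One dVOC converter, swing equation | Two-sided damping bounds, horseshoes |

The contributions, all for a static line and a constant bus voltage magnitude, are as follows.

- We give a damping condition under which the global certificate of [1] holds at every inertia.
- For $c>0$ and $|2\beta-\varphi|<\pi/2$, we prove a worst-case lower bound of the same order. This covers every lossy line with matched rotation, $\varphi=\beta$.
- For small $\eta^2$ times inertia, we construct bounded trajectories that approach neither an equilibrium nor a limit cycle. If $\varphi\ge2\beta$, they occur even though the converter is globally stable on the infinite bus at every frequency and voltage.

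Several ingredients are borrowed. The Lyapunov function adds a kinetic term to that of [1], as is done for generators in [9]. Without voltage regulation, our model is an asymmetric Lorenz system of the kind known from thermosyphons [10]. The symmetric Lorenz system has a classical near-integrable limit [11] and shooting proofs of chaos [12]. Our construction combines Melnikov integrals for slowly varying oscillators [13], energy bookkeeping over many pulses [14], and the path-crossing argument of [15]. The new results are the lower bound and the horseshoes in the presence of nonlinear voltage regulation.

## II. Preliminaries

### A. Complex Droop Control

Let $v\in\mathbb C$ be the converter voltage in the frame of the grid voltage $v_g>0$. The line admittance is $Y=|Y|e^{-j\beta}\ne0$, and $\omega$ is the deviation of the grid frequency from nominal. The reduced model of [1] is

$$
\dot v=-j\omega v+\eta\Big[\kappa v+e^{j\varphi}Yv_g+\alpha\Big(1-\frac{|v|^2}{v^{\star2}}\Big)v\Big],\qquad
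\kappa:=e^{j\varphi}\Big(\frac{p^\star-jq^\star}{v^{\star2}}-Y\Big).\tag{1}
$$

Here $\eta>0$ is the droop gain, $p^\star,q^\star,v^\star$ are setpoints, and $\beta,\varphi\in[0,\pi/2]$. The converter is *grid-forming* if the voltage gain $\alpha$ is positive, and voltage-following if $\alpha=0$.

### B. Guarantees on an Infinite Bus

For an equilibrium voltage $v_s$, define the margins

$$
c:=-\Re\kappa-\alpha,\qquad c_s:=c+\frac{\alpha|v_s|^2}{2v^{\star2}}.
$$

Suppose that $\omega$ is constant. A unique equilibrium with $c_s>0$ is globally asymptotically stable (GAS) [1, Thm. 7]. The stronger condition $c>0$ gives a GAS equilibrium for every $\omega$, $v_g$, and $\eta$. The proof rests on the inequality [1, Prop. 8]

$$
\Re\{(\bar v-\bar v_s)(|v|^2v-|v_s|^2v_s)\}\ge\tfrac12|v_s|^2|v-v_s|^2.\tag{2}
$$

The limit cycle description of instability [1, Thm. 10] comes from the Poincaré–Bendixson theorem.

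## III. Modeling and Stability Problem Statement

### A. Third-Order System

We couple (1) to the center-of-inertia equation

$$
M\dot\omega=P-D\omega+v_g\Re\{Y(v-v_g)\},\tag{3}
$$

with inertia $M>0$, damping $D>0$, and power imbalance $P\in\mathbb R$. The last term is the power that the grid receives from the line. Since $\omega$ does not appear in $\frac{d}{dt}|v|^2$, the voltage stays bounded whenever $\alpha>0$ or $c>0$. By (3), so does $\omega$.

Define

$$\psi:=2\beta-\varphi.$$

For any $\Omega>0$, use the time $\Omega t$ and the variables $z=Yv_gv/(M\Omega^2)$ and $u=(\omega-\eta\Im\kappa)/\Omega$. Then (1) and (3) become

$$
\dot z=Fe^{-j\psi}-(b_1+b_3|z|^2+ju)z,\qquad \dot u=p-\sigma u+\Re z,\tag{4}
$$

where

$$
F=\frac{\eta|Y|^2v_g^2}{M\Omega^3},\quad
b_1=\frac{\eta c}{\Omega},\quad
b_3=\frac{\eta\alpha M^2\Omega^3}{|Y|^2v_g^2v^{\star2}},\quad
\sigma=\frac{D}{M\Omega},\quad
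p=\frac{P-D\eta\Im\kappa-v_g^2\Re Y}{M\Omega^2}.
$$

Every pair with $\sigma>0$ and $p\in\mathbb R$ corresponds to exactly one pair $(D,P)$.

*Remark 1 (Relation to the Lorenz system).* Take $\alpha=0$, $c>0$, $\psi=-\pi/2$, $p=0$, and $\Omega=\eta c$. Then $(u,\ \Re z/\sigma,\ (F-\Im z)/\sigma)$ solves the Lorenz equations with Prandtl number $\sigma$, Rayleigh number $F/\sigma$, and geometric factor $1$.

### B. Stability Problem Statement

We ask two questions about (1), (3).

1. How much damping is needed for $c>0$ to remain a global stability certificate?
2. With less damping, is instability still confined to limit cycles?

## IV. Damping Needed for Transient Stability

This section and the next present the results. The formal statements and proofs are in Appendices A and B.

### A. A Sufficient Condition

By Theorem 1, an equilibrium with $c_s>0$ is GAS for every inertia if

$$
2\eta c_sD>v_g\big(|Yv_s|+\Im\{Yv_s\}\big).\tag{5}
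$$

### B. A Matching Lower Bound

Fix the converter, the line, and $v_g$, with $c>0$. Let $D^\star$ be the supremum of those $D$ for which some $M>0$ and $P\in\mathbb R$ leave the system without a GAS equilibrium. Define

$$
D_0:=\frac{|Y|^2v_g^2}{\eta c^2},\qquad
a:=\frac{\alpha|Y|^2v_g^2}{c^3v^{\star2}},\qquad
C_\psi:=\cos^3\frac{2\psi+\pi}{6}.
$$

For $|\psi|\le\pi/2$, Theorem 2 gives

$$
\frac{\cos^2\psi}{13\sqrt{1+a}}\ \le\ \frac{D^\star}{D_0}\ \le\ \min\Big\{C_\psi,\frac1{\sqrt{2a}}\Big\}.\tag{6}
$$

The right side is at most $\sqrt{3/2}\big/\sqrt{1+a}$. Hence, for $|\psi|<\pi/2$ and up to factors depending only on $\psi$,

$$
D^\star\asymp\frac{|Y|^2v_g^2}{\eta\sqrt{c^4+c\,\alpha|Y|^2v_g^2/v^{\star2}}}.
$$

As $c\to0$, voltage regulation reduces the divergence from $c^{-2}$ to $c^{-1/2}$. No other Lyapunov function can reduce it further. As $a\to0$, the constant $C_\psi$ becomes exact.

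*Remark 2 (A lower limit on the droop gain).* The full-order conditions of [1] restrict $\eta$ from above. For fixed $D$ and $|\psi|<\pi/2$, (6) shows that a guarantee covering all $M$ and $P$ must also restrict $\eta$ from below.

*Remark 3 (Share of frequency regulation).* Consider a lossless matched line, zero power setpoints, and $\alpha\to0$. Then $D^\star\to v_g^2/(8\eta)$, while the converter itself contributes the damping $v_g^2/\eta$ at zero power. The threshold is thus reached when the converter supplies $8/9$ of the total damping.

## V. Transient Instability as Chaos

We call a flow *chaotic* if it has a topological horseshoe in the following sense. There is a compact set $\Lambda$ in a transversal surface on which the first-return map is a homeomorphism with continuous return time. Moreover, a continuous surjection $\Lambda\to\{0,1\}^{\mathbb Z}$ carries this map to the shift.

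The trajectories through $\Lambda$ form a compact invariant set with positive topological entropy and no equilibria. Those that approach a periodic orbit have eventually periodic symbol sequences. Hence uncountably many of them approach neither an equilibrium nor a limit cycle.

Let $\alpha>0$, and assume one of the following:

- **(C1)** $\psi<0$;
- **(C2)** $\psi=0$ and $c>0$;
- **(C3)** $0<\psi<\pi$, $c<0$, and $27\alpha|Y|^2v_g^2\sin^2\psi<4|c|^3v^{\star2}$.

Theorem 4 shows that, whenever $\eta^2M$ is small enough, the system is chaotic for a nonempty open set of $(D,P)$. In particular, this applies at any fixed inertia once the droop gain is small.

Cases (C1) and (C2) include every grid-forming converter with $c>0$ and $\varphi\ge2\beta$. Examples are a resistive line with matched rotation, and the standard choice $\varphi=\pi/2$ on any line with $X/R\le1$. Case (C3) allows inductive lines with matched rotation.

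*Remark 4 (Physical picture).* In (C1) and (C3), the voltage amplitude stays almost constant while the converter slips poles in bursts. Each slip changes the amplitude slightly, which eventually ends the burst. The system then lingers near an unstable synchronous state while the amplitude recovers. Bursts of $n$ and $n+1$ slips, for a suitable $n$, can follow each other in any prescribed order.

## VI. Case Studies

We evaluate the formulas for three converters from [1], each with $v_g=1$ pu. The nominal frequency is $\omega_0$.

*1) Case Study I of [1].* Here $Y=(0.08+0.2j)^{-1}$, $\varphi=\beta$, $p^\star=0.5$, $q^\star=0.2$, $v^\star=\alpha=1$, and $\eta=0.02\omega_0$. This gives $c\approx3.27$, $a\approx0.62$, $\omega_0D_0\approx101$, and $C_\psi\approx0.222$. The slope bound (9), evaluated at $\theta=-\pi/3$, is approximately $0.145$. Hence

$$14<\omega_0D^\star<23\ \text{pu}.$$

For comparison, a 5% governor droop on the same base provides 20 pu.

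*2) Example 3 of [1].* Here $Y=(0.4+0.4j)^{-1}$, $\varphi=\pi/2$, $v^\star=\alpha=1$, and the power setpoints vanish. Thus $c=1/4$ and $\psi=0$. This converter is GAS on the infinite bus at every frequency and voltage, yet it satisfies (C2).

*3) Case Study III of [1].* This converter illustrates limit cycles in [1]. It has $\psi=\pi/4$, $\alpha=3$, $|Y|^2=1/1.28$, and $c\approx-2.54$, so it satisfies (C3).

In the last two cases chaos follows for sufficiently small $\eta^2M$. We do not compute that threshold.

## VII. Conclusion

We have identified two limits on extending the infinite-bus results of [1] to a grid with a swing equation. For $c>0$ and $|\psi|<\pi/2$, global stability at every inertia and imbalance requires damping of the order given by (6). Under (C1)–(C3) and for small $\eta^2M$, one extra state is enough to invalidate the limit cycle description.

These are statements about the model (1), (3). They ignore current limits, and the worst cases can lie far from nominal voltage and frequency. We leave open whether chaos can be attracting, whether it occurs with $c>0$ on a predominantly inductive matched line, and the order of $D^\star$ for a lossless matched line as $a\to\infty$.

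## Appendix A. Stability Results and Damping Bounds

**Theorem 1.** *An equilibrium $(v_s,\omega_s)$ of (1), (3) that satisfies $c_s>0$ and (5) is GAS for every $M>0$.*

*Proof.* Since $v_g>0$, we have $v_s\neq0$. Put $\tilde v=v-v_s$, $\tilde\omega=\omega-\omega_s$, $\lambda=|v_s|/(|Y|v_g)$, and

$$V=\tfrac12|\tilde v|^2+\tfrac12\lambda M\tilde\omega^2.$$

Using $\omega v-\omega_sv_s=\omega\tilde v+\tilde\omega v_s$ and (2), we obtain

$$
\dot V\le-\eta c_s|\tilde v|^2-\lambda D\tilde\omega^2+\tilde\omega\,\Re\{\tilde v(j\bar v_s+\lambda v_gY)\}.
$$

Moreover,

$$|j\bar v_s+\lambda v_gY|^2=2\lambda v_g\big(|Yv_s|+\Im\{Yv_s\}\big)<4\lambda\eta c_sD$$

by (5). Thus $\dot V$ is negative definite. ∎

**Theorem 2.** *Let $c>0$, $\alpha\ge0$, and $|\psi|\le\pi/2$.*

*(a) The bounds (6) hold.*

*(b) Fix $D/D_0<C_\psi$. For all sufficiently small $a$, some $P$ gives at least three equilibria at every inertia. Hence $D^\star/D_0\to C_\psi$ as $a\to0$.*

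*(c) If $|\psi|<\pi/2$ and $a$ is sufficiently large, some $(D,M,P)$ gives a unique equilibrium that is unstable.*

*Proof.* With $\zeta=cv/(e^{j\varphi}Yv_g)$ and $\Omega=\eta c$, the system reads

$$
\dot\zeta=1-(1+a|\zeta|^2+ju)\zeta,\qquad
m\dot u=\hat p-d\,u+\Re\{e^{-j\psi}\zeta\}.
$$

Here $d=D/D_0$. The parameters $m>0$ and $\hat p\in\mathbb R$ can be set freely through $M$ and $P$.

*1) Equilibria.* For each $u$, the equation $\rho^2((1+a\rho^2)^2+u^2)=1$ has one positive root, which is smooth in $(u,a)$. The voltage equation therefore has one steady state $\zeta(u)=\rho e^{-j\theta}$, with

$$
(1+a\rho^2)\rho=\cos\theta,\qquad u\rho=\sin\theta,\qquad|\theta|<\pi/2.\tag{7}
$$

Let $Q(u)=\Re\{e^{-j\psi}\zeta(u)\}$. Equilibria are the zeros of $\hat p-d\,u+Q(u)$. One exists because $Q$ is bounded, and every solution of (7) is an equilibrium for some $\hat p$.

*2) Upper bounds.* In these variables, (5) is

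$$
d>\frac{\rho\,(1-\sin(\psi+\theta))}{2+a\rho^2}.
$$

The right side is at most $2\rho/(2+a\rho^2)\le1/\sqrt{2a}$. With $\chi=\psi+\pi/2\in[0,\pi]$ and $\theta'=(\chi+\theta)/2$, it is also at most $\cos\theta\cos^2\theta'$.

If $\theta'\le\pi/2$, apply the concavity of $\log\cos$ to the angles $-\theta,\theta',\theta'$. This bounds the product by $\cos^3(\chi/3)=C_\psi$. Otherwise, apply it to $\theta,\pi-\theta',\pi-\theta'$, which gives $\cos^3((2\pi-\chi)/3)\le C_\psi$. Theorem 1 now yields the upper bounds.

*3) Lower bound.* We may assume $|\psi|<\pi/2$. At an equilibrium, $m$ times the characteristic polynomial is

$$
(ms+d)\det(sI-J)-\mathbf c^{\mathsf T}\operatorname{adj}(sI-J)\,\mathbf b.
$$

Here $J$ is the real Jacobian of $\dot\zeta$ with respect to $\zeta$, the vector $\mathbf b$ represents $-j\zeta$, and $\mathbf c^{\mathsf T}$ represents $\Re\{e^{-j\psi}\,\cdot\,\}$. As $m\to0$, two roots tend to the eigenvalues of $J+\mathbf b\mathbf c^{\mathsf T}/d$. Writing $\theta=\vartheta-\pi/2$, the trace of this matrix is

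$$-2-4a\rho^2+\rho\cos(\psi+\vartheta)/d.$$

If it is positive, the equilibrium is unstable for all small $m$.

Choose $\rho=\cos\psi/(3\sqrt{1+a})$, and define $\vartheta\in(0,\pi/2)$ by $\sin\vartheta=(1+a\rho^2)\rho$. Then $a\rho^2\le1/9$ and $1+a\rho^2\le\sqrt{1+a}$, so $\sin\vartheta\le\frac13\cos\psi$. It follows that $\cos(\psi+\vartheta)\ge\frac{\sqrt8-1}{3}\cos\psi$, and

$$
\frac{\rho\cos(\psi+\vartheta)}{2+4a\rho^2}\ge\frac{\sqrt8-1}{22}\cdot\frac{\cos^2\psi}{\sqrt{1+a}}>\frac{\cos^2\psi}{13\sqrt{1+a}}.
$$

The trace is positive for every $d$ below the last value. This proves (a).

*4) Multiple equilibria.* Let $G=1+a\rho^2$. Differentiating $\zeta=1/(G+ju)$ with respect to $u$ gives

$$
\zeta'=-\zeta^2(G'+j),\qquad G'=-\frac{2a\rho^4u}{1+2a\rho^4G}.\tag{8}
$$

Suppose $Q'(u_0)>d$, and choose $\hat p$ so that $u_0$ is an equilibrium. The function $\hat p-d\,u+Q(u)$ crosses zero upward at $u_0$ and tends to $\mp\infty$ as $u\to\pm\infty$. It therefore has at least three zeros, and

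$$
D^\star/D_0\ge\sup_uQ'(u).\tag{9}
$$

For $a=0$, we have $Q'=\cos^2\theta\cos(\chi+2\theta)$, which equals $C_\psi$ at $\theta=-\chi/3$. Continuity in $a$ proves (b).

*5) A unique unstable equilibrium.* From (8), $|G'|\le2G|u|\rho^2\le1$. From (7), $a\rho^3\le1$. Thus $|Q'|\le\sqrt2\,a^{-2/3}$, and the equilibrium is unique whenever $d>\sqrt2\,a^{-2/3}$. For large $a$, this range overlaps the range of instability in step 3. This proves (c). ∎

## Appendix B. Transient Instability Results

### A. An Integrable Limit

Write $z=x+jy$. For $0\le w<1$, let $f_0$ be the vector field

$$
\dot x=w+uy,\qquad\dot y=-ux,\qquad\dot u=x.
$$

It conserves $H=y+u^2/2$ and $I=x^2+y^2-2wu$. For $r$ near $1$, the point $S(r)=(0,r,-w/r)$ is an equilibrium with eigenvalues $0$ and $\pm\sqrt{r-w^2/r^2}$.

Since $\frac{d}{dr}H(S(r))=1-w^2/r^3>0$, the relation $H=H(S(r))$ defines $r$ as a first integral. Put

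$$\tilde u=u+w/r,\qquad \tilde y=y-r=w\tilde u/r-\tilde u^2/2,\qquad h=I-I(S(r)).$$

With $W=r-(\tilde u/2-w/r)^2$, direct calculation gives

$$
h=x^2+\tilde y^2-r\tilde u^2=x^2-\tilde u^2W,\qquad
\nabla h=\nabla I-2r\nabla H=2(x,\tilde y,-r\tilde u).\tag{10}
$$

For fixed $r$, the set $h=0$ is a figure eight. It consists of $S(r)$ and two homoclinic loops, a right loop ($+$) with $\tilde u>0$ and a left loop ($-$) with $\tilde u<0$.

Let $\gamma=\arcsin(wr^{-3/2})$. On the loops we may write $\tilde u=2\sqrt r(\cos\phi+\sin\gamma)$, and (10) gives $|\dot\phi|=|\tilde u|/2$. The right loop is $|\phi|<\pi/2+\gamma$, and the left loop is the complementary arc. Therefore

$$
\int_\pm\tilde u\,dt=4\gamma\pm2\pi,\quad
\int_\pm\tilde u^2dt=8\sqrt r\Big[\cos\gamma+\Big(\gamma\pm\frac\pi2\Big)\sin\gamma\Big],\quad
\int_\pm\tilde y\,dt=-4\sqrt r\cos\gamma.\tag{11}
$$

Also $\int_\pm x\,dt=0$, since $x=\dot u$.

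### B. A Horseshoe Criterion

We treat two configurations together. In the first, $\Gamma_r$ is the right loop and $E=-h$. In the second, $\Gamma_r$ is the figure eight and $E=h$.

Let $f_1^\mu$ be a polynomial vector field that depends affinely on a parameter $\mu$. Define

$$
g=\nabla H\cdot f_1^\mu,\qquad g_0(r)=g(S(r)),\qquad
\mathcal M(r,\mu)=\int_{\Gamma_r}\nabla E\cdot f_1^\mu\,dt,\qquad
\Delta=\int_{\Gamma_1}g\,dt\,\Big|_{\mu=0}.
$$

**Lemma 3.** *Suppose that $g_0(1)=0$ for all $\mu$, and that at $(r,\mu)=(1,0)$,*

$$
g_0'<0,\qquad\mathcal M=0,\qquad\partial_\mu\mathcal M\ne0,\qquad\Delta\,\partial_r\mathcal M<0.
$$

*For the figure eight, suppose also that the right loop contributes positively to $\mathcal M(1,0)$. Then for every sufficiently small $\delta>0$ there is $\mu=O(\sqrt\delta)$ such that $f_0+\delta f_1^\mu+\delta^2f_2$ is chaotic for every polynomial field $f_2$ of degree at most three with coefficients bounded by $1$.*

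*Proof.* Let $\xi=\pm(H-H(S(1)))$, with the sign opposite to that of $\Delta$. Then $K:=\partial_\xi\mathcal M(1,0)>0$. Put $L=\sqrt\delta$, and choose $\mu=O(L)$ so that

$$
\mathcal M=K(\xi+3L)+O(\delta)\quad\text{for }\xi=O(L).\tag{12}
$$

All estimates below are uniform in $f_2$ and in the initial point.

*1) Coordinates near the saddles.* Put $A_0=x+\tilde u\sqrt W$ and $B_0=\pm(x-\tilde u\sqrt W)$, with the sign chosen so that $E=A_0B_0$. In the coordinates $(A_0,B_0,\xi)$, the variable $\xi$ is slow.

We use Fenichel's theorem [16]: the local stable and unstable manifolds of a compact normally hyperbolic manifold of equilibria persist as locally invariant manifolds, and are $C^k$ jointly in the state and the parameters for any fixed $k$. Here they are graphs $A_0=O(\delta)$ and $B_0=O(\delta)$. Subtracting these graphs gives coordinates $A,B$ in which

$$
\dot A=\lambda_1A,\qquad\dot B=-\lambda_2B,\qquad
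\dot\xi=\delta\big(-\lambda_3\xi+O(|A|+|B|+\delta)\big).
$$

In a small box $|A|,|B|\le\varepsilon$, with $\xi$ small, the functions $\lambda_i$ lie between positive constants. We have $\lambda_1-\lambda_2=O(\delta)$, because $f_0$ conserves $E$.

Write $AB=E+\delta U$, and extend $U$ outside the box with a smooth cutoff. Set $\hat E=E+\delta U$.

*2) Passage through the box.* A trajectory that enters at $|B|=\varepsilon$ with small $\hat E_{\rm in}>0$ leaves at $|A|=\varepsilon$, with $A$ of the same sign as $B$. The passage time satisfies $T\asymp\log(1/\hat E_{\rm in})$, and $\int(|A|+|B|)\,dt=O(\varepsilon)$. Variation of constants gives

$$
\hat E_{\rm out}=\hat E_{\rm in}e^{O(\delta T)},\qquad
\xi_{\rm out}=\xi_{\rm in}e^{-\delta\bar\lambda T}+O(\delta\varepsilon)+O(\min\{\delta^2T,\delta\}),\tag{13}
$$

where $\bar\lambda$ is the time average of $\lambda_3$. The constant in $O(\delta\varepsilon)$ does not depend on $\varepsilon$.

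*3) Excursion along a loop.* After leaving the box with small $\hat E$, a trajectory follows a loop for a bounded time and re-enters transversally. At $\delta=0$, the function $\delta^{-1}\frac{d}{dt}\hat E$ equals $\nabla E\cdot f_1^\mu+\nabla U\cdot f_0$. It vanishes on the part of the loop inside the box, because $\frac{d}{dt}\hat E=(\lambda_1-\lambda_2)\hat E$ there. Its second term integrates to zero over the whole loop.

Hence the excursion changes $\hat E$ by $\delta$ times that loop's contribution to $\mathcal M$, up to an error $O(\delta|\hat E|+\delta^2)$.

Call the motion from the face $A=\varepsilon$ to the face $B=\varepsilon$ a *revolution*. For one loop, this is a single excursion. For the figure eight, it consists of the right loop, a passage from $B=-\varepsilon$ to $A=-\varepsilon$, and the left loop. If the revolution starts with $\hat E\ge0$, the extra hypothesis makes $\hat E$ at least a positive multiple of $\delta$ in this middle passage.

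*4) Successive revolutions.* Consider the rectangle

$$
R=\{A=\varepsilon,\ \ 0\le\hat E\le2\delta^2,\ \ -2L\le\xi\le-L\}.
$$

For a point $(E_0,\xi_0)\in R$, let $(E_n,\xi_n)$ be the values of $(\hat E,\xi)$ at the end of the $n$th revolution. Put $N=L/(\delta|\Delta|)$, which tends to infinity as $\delta\to0$.

Choose $\varepsilon$ small, and then $\delta$ small. We claim that if $n\le4N$ and $E_1,\dots,E_n\ge\delta^2$, then

$$
E_{n+1}-E_n=\delta K(\xi_n+3L)+o(\delta L),\qquad
0.9\frac LN\le\xi_n-\xi_{n+1}\le1.1\frac LN.\tag{14}
$$

To prove this by induction, note that the earlier instances of (14) give $|\xi_n|\le7L$ and $E_n=O(N\delta L)=O(\delta)$. Each passage involved takes time $O(\log(1/\delta))$. By (12), (13), and step 3, the error in the first relation is $O(\delta^2\log(1/\delta))=o(\delta L)$. The change in $\xi$ is $\delta(-|\Delta|+O(\varepsilon)+o(1))$, which gives the second relation.

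Write $\xi_0+3L=\ell L$, where $1\le\ell\le2$. Suppose that $1\le n\le4N$ and $E_1,\dots,E_{n-1}\ge\delta^2$. Summing (14) gives

$$
E_n=n\delta KL\Big(\ell-\tau_n\frac nN+o(1)\Big),\qquad0.45\le\tau_n\le0.55.
$$

This has three consequences.

- **(i)** If $E_n\le3\delta^2$, then $n/N\ge\ell/0.55-o(1)$. By (14), $\xi_n\le-3.5L$.
- **(ii)** If $\ell=2$, then $E_n>\delta^2$ for all $1\le n\le3.5N$.
- **(iii)** If $\ell=1$, then $E_n<\delta^2$ for some $1\le n\le2.5N$.

*5) Stretching of paths.* A *crossing* is a path in $R$ that joins the sides $\xi=-L$ and $\xi=-2L$. Fix an integer $n\in(2.5N,3.5N)$, and traverse a crossing starting from $\xi=-L$.

By (ii), (iii), and continuity, there is a first point at which $E_i=\delta^2$ for some $1\le i<n$. There, (i) and (14) give $E_{i+1}<0$. Hence $i=n-1$ and $E_n<0$. Up to that point $E_n$ is continuous, and it starts above $\delta^2$. So the crossing contains a half-open subpath on which

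$$
E_1,\dots,E_{n-1}\ge\delta^2\ge E_n>0,\tag{15}
$$

with $E_n=\delta^2$ at one end and $E_n\to0$ at the other.

Follow this subpath through the next passage. By (13),

$$0<\hat E_{\rm out}\le E_n^{1-O(\delta)}\le2\delta^2.$$

At the first end, $\xi_{\rm out}=\xi_n+O(\delta)<-2L$. Toward the other end, $T\to\infty$, so eventually $|\xi_{\rm out}|=O(\delta)$ and $\xi_{\rm out}>-L$. The image therefore contains a crossing.

*6) Symbolic dynamics.* Let $R_n$ be the set of points of $R$ that satisfy (15) and whose exit after the $n$th revolution lies in $R$. Let $\Pi$ map such a point to that exit. By (i) and (13), no earlier exit lies in $R$, so $\Pi$ is the first-return map.

On $R_n$ we have $-7L\le\xi_n\le-3.5L$ and $-2L\le\xi_{\rm out}\le-L$. By (13), $\delta T$ then lies between two positive constants. Thus $E_n$ stays in a compact subinterval of $(0,\delta^2)$. It follows that the sets $R_n$ are compact and pairwise disjoint, and that $\Pi$ and its return time are continuous on them.

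Take two integers $n,n+1\in(2.5N,3.5N)$. By step 5, every crossing contains a subpath in $R_n$ and a subpath in $R_{n+1}$, each of which $\Pi$ maps onto a crossing. By induction, every finite itinerary through these two sets is realized. By compactness, so is every two-sided infinite itinerary.

Let $\Lambda$ consist of the points whose full $\Pi$-orbit stays in $R_n\cup R_{n+1}$. It is compact, $\Pi$ is a continuous bijection of it, and the itinerary map is the required surjection. ∎

### C. Application to the Converter

**Theorem 4.** *Fix $Y$, $v_g$, $\varphi$, the setpoints, and $\alpha>0$, and assume (C1), (C2), or (C3). There is $m_0>0$ such that, for all $\eta,M>0$ with $\eta^2M<m_0$, the system (1), (3) is chaotic for a nonempty open set of $(D,P)\in(0,\infty)\times\mathbb R$.*

*Proof.* We write (4) in the form of Lemma 3, with $\sigma=\delta s$ and $p=\delta p_1$. Changes of $(\sigma,p)$ smaller than $\delta^2$ can be absorbed in $f_2$, which gives the open set.

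*1) Cases (C1) and (C3).* In both cases, the equation

$$cv_0+\alpha v_0^3/v^{\star2}=-|Y|v_g\sin\psi$$

has a positive root $v_0$ at which the left side has positive derivative. Define

$$k_1=\frac{cv_0}{|Y|v_g},\qquad k_3=\frac{\alpha v_0^3}{|Y|v_gv^{\star2}}.$$

Then $k_3>0$, $k_1+k_3=-\sin\psi\neq0$, and $k_1+3k_3>0$.

Choose $\Omega^2=|Y|v_gv_0/M$ and $\delta=F$, so that $\delta^2=\eta^2M|Y|v_g/v_0^3$. System (4) is then $f_0+\delta f_1$ with $w=0$ and

$$
f_1:\qquad\dot z=e^{-j\psi}-(k_1+k_3|z|^2)z,\qquad\dot u=p_1-su.
$$

Here $g_0(r)=-\sin\psi-k_1r-k_3r^3$. Thus $g_0(1)=0$ and $g_0'(1)<0$ for all $p_1$ and $s$.

Use the right loop, with $E=-h$. On it, $|z|=r$ and $\tilde y=-u^2/2$. Equations (10) and (11) give

$$
\frac{\mathcal M}{4r}=2\sqrt r\Big(-\frac{\sin\psi}{r}+k_1+k_3r^2-2s\Big)+\pi p_1.
$$

Set $p_1=4(s+\sin\psi)/\pi+\mu$. At $(r,\mu)=(1,0)$, we obtain $\mathcal M=0$, $\partial_\mu\mathcal M=4\pi$, and

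$$
\partial_r\mathcal M=8(2k_3-s),\qquad
\Delta=\int_+\big(\tilde y\sin\psi+p_1u-su^2\big)dt=4\sin\psi.
$$

Take $s=k_3$ in (C1) and $s=3k_3$ in (C3). Then $\Delta\,\partial_r\mathcal M<0$, and Lemma 3 applies.

*2) Case (C2).* Let $w=\sqrt3/2$. Choose $\Omega$ so that $F=w$, and put $\delta=b_1$. Then

$$\delta^3=\frac{w\,\eta^2Mc^3}{|Y|^2v_g^2},\qquad b_3=\frac{\alpha\eta^2M}{wv^{\star2}}=O(\delta^3).$$

For small $\delta$, the cubic term is therefore part of $\delta^2f_2$, and

$$
f_1:\qquad\dot z=-z,\qquad\dot u=p_1-su.
$$

Set $p_1=-1/w-sw$. Since $g_0(r)=-r-(w/r)(p_1+sw/r)$, we have $g_0(1)=0$ for all $s$, and $g_0'(1)=-2+3s/4$.

Use the figure eight, with $E=h$. On it, (10) gives

$$
\tfrac12\nabla h\cdot f_1=(s-1)r\tilde u^2-r\tilde y-(rp_1+sw)\tilde u.
$$

By (11),

$$
\frac{\mathcal M}{16r^{3/2}}=(2s-1)\cos\gamma+(s-2)\gamma\sin\gamma-\frac{p_1\gamma}{\sqrt r}.
$$

At $r=1$ we have $\gamma=\pi/3$ and $d\gamma/dr=-3w$. With $q=\pi/\sqrt3$, the right side at $r=1$ equals $s(1+q)-\frac12-\frac q3$. It has a simple zero at

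$$
s_0=\frac13+\frac1{6(1+q)}\in\Big(\frac13,\frac12\Big).
$$

Set $s=s_0+\mu$. At $(r,\mu)=(1,0)$, we have $g_0'<0$, $\mathcal M=0$, and $\partial_\mu\mathcal M\ne0$. Since $q>1.8$,

$$
\frac{\partial_r\mathcal M}{16}=q\Big(\frac76-s_0\Big)-\frac34>0,
$$

$$
\Delta=\int_{\Gamma_1}\big(-\tilde y+(p_1+2s_0w)\tilde u-s_0\tilde u^2\big)dt=4-\frac{16q}3-(8+4q)s_0<0.
$$

Finally, the contributions $\mathcal M_\pm$ of the two loops sum to zero, and (11) gives

$$\mathcal M_+-\mathcal M_-=\frac{4\pi}{w}(3s_0-1)>0.$$

Hence $\mathcal M_+>0$, and Lemma 3 applies. ∎

## References

[1] X. He, L. Huang, I. Subotić, V. Häberle, and F. Dörfler, "Quantitative stability conditions for grid-forming converters with complex droop control," arXiv:2310.09933.

[2] M. Colombino, D. Groß, J.-S. Brouillon, and F. Dörfler, "Global phase and magnitude synchronization of coupled oscillators with application to the control of grid-forming power inverters," *IEEE Trans. Autom. Control*, vol. 64, no. 11, 2019.

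[3] X. He and F. Dörfler, "Passivity and decentralized stability conditions for grid-forming converters," arXiv:2310.09935.

[4] L. Huang, V. Häberle, R. Leng, H. Xin, H. Geng, F. Dörfler, and X. He, "Decentralized stability certificates for interoperability in power-electronics-dominated power systems," arXiv:2610.26527.

[5] A. Tayyebi, D. Groß, A. Anta, F. Kupzog, and F. Dörfler, "Frequency stability of synchronous machines and grid-forming power converters," arXiv:2003.04715.

[6] D. Saba and D. Groß, "Certifying frequency stability for systems with line dynamics and heterogeneous bus dynamics," arXiv:2601.19000.

[7] N. Kopell and R. B. Washburn, "Chaotic motions in the two-degree-of-freedom swing equations," *IEEE Trans. Circuits Syst.*, vol. 29, 1982.

[8] M. Almomani and V. Ajjarapu, "Lyapunov exponents in power systems: A survey of theory and applications in stability, control, forecasting, and protection," arXiv:2610.23809.

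[9] S. Y. Caliskan and P. Tabuada, "Compositional transient stability analysis of multi-machine power networks," arXiv:1309.5422.

[10] M. Sen, E. Ramos, and C. Treviño, "The toroidal thermosyphon with known heat flux," *Int. J. Heat Mass Transfer*, vol. 28, 1985.

[11] C. Sparrow, *The Lorenz Equations: Bifurcations, Chaos, and Strange Attractors*. Springer, 1982.

[12] X. Chen, "Lorenz equations, Part II: 'Randomly' rotated homoclinic orbits and chaotic trajectories," *Discrete Contin. Dyn. Syst.*, vol. 2, 1996.

[13] S. Wiggins and P. Holmes, "Homoclinic orbits in slowly varying oscillators," *SIAM J. Math. Anal.*, vol. 18, 1987.

[14] G. Haller and S. Wiggins, "N-pulse homoclinic orbits in perturbations of resonant Hamiltonian systems," *Arch. Ration. Mech. Anal.*, vol. 130, 1995.

[15] J. Kennedy and J. A. Yorke, "Topological horseshoes," *Trans. Amer. Math. Soc.*, vol. 353, 2001.

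[16] N. Fenichel, "Geometric singular perturbation theory for ordinary differential equations," *J. Differential Equations*, vol. 31, 1979.
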